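# Minimax Post-processing of Hierarchical Queries in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the denoising of counts that lie on a tree and are released with discrete Laplace noise, as in the Attribution Reporting API. Existing algorithms are optimal among linear unbiased estimators. We remove both restrictions: we give a consistent, unbiased estimator whose mean squared error, at every node simultaneously, is within $\delta$ of the minimax error over *all* estimators. On a tree with $n$ nodes, depth $d$ and noise scales at most $\sigma$, it runs in time $n\cdot 2^{O(\sqrt{\log(d+2)\log(n\sigma/\delta)})}$. For bounded depth, the exponent is optimal up to a constant under the randomized Exponential Time Hypothesis. The best linear unbiased estimator can have $n^{\Omega(1)}$ times the minimax error.

**Keywords:** hierarchical aggregation, differential privacy, minimax estimation, attribution reporting API

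## 1 Introduction

Private measurement systems often publish the same data at several resolutions. An advertiser may receive noisy conversion counts for a campaign, for each region within it, and for each day within a region. These counts form a tree in which every parent is the sum of its children. The redundancy can be used to remove noise at no cost in privacy.

Dawson et al. [1] showed that, on an arbitrary tree, two linear-time passes compute the best linear unbiased estimator (BLUE) of every count. That estimator uses only the variances of the noise. The analyst also knows that the noise is discrete Laplace and that the counts are integers. We ask how quickly one can reach the smallest error that *any* post-processing can guarantee, and we show the following.

- The minimax error can be reached at all nodes, up to an additive $n^{-C}$ for any constant $C$, in time $n^{1+o(1)}$. This holds for all trees of depth $n^{o(1)}$ and all polynomially bounded noise scales. For deeper trees the time is polynomial.
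- On trees of bounded depth, the dependence of the time on the accuracy $\delta$ is $2^{\Theta(\sqrt{\log(1/\delta)})}$. The lower bound assumes the randomized Exponential Time Hypothesis (ETH).
- The improvement over the BLUE can be polynomial in $n$, already on binary trees.

Section 2 describes the noise and Section 3 the estimation problem. Section 4 discusses earlier work and presents the algorithm and the main theorem. Section 5 gives the lower bound, Section 6 the comparison with the BLUE, and Section 7 some open questions. Proofs are in the appendices.

## 2 Preliminaries

Logarithms are in base 2, and $\|\cdot\|$ is the $\ell_1$ norm. Intervals are sets of consecutive integers, and the length of an interval is its cardinality.

### 2.1 Noise in Summary Reports

**Definition 1 (Discrete Laplace Distribution).** For $a>0$, $\mathrm{DLap}(a)$ gives each integer $t$ probability proportional to $\exp(-a|t|)$.

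In the query model of [1], the analyst chooses a positive integer weight $w_v$ for each count $c_v$ and receives $w_vc_v+\mathrm{DLap}(\varepsilon/L_1)$, where $L_1=2^{16}$. After division by $w_v$, the observations are
$$x_v=c_v+e_v,\qquad w_ve_v\sim \mathrm{DLap}(a_v/w_v)\ \text{ independently},$$
with $a_v=\varepsilon w_v/L_1$. We allow arbitrary rational $a_v>0$. The case $w_v=1$ is the ordinary discrete Laplace mechanism. Our estimators read only $x$, so they inherit its differential privacy guarantee [2].

The fractional part $f_v=x_v-\lfloor x_v\rfloor$ is also the fractional part of $e_v$. Given all the fractional parts, the integers $\xi_v=\lfloor e_v\rfloor$ are independent, with laws
$$p_v(t)\propto \exp(-a_v|t+f_v|).$$
We call any law of this form with $|f_v|\le 1$ a *shifted Laplace law*. Summing geometric series gives
$$\max_t p_v(t)\le a_v,\qquad \Pr\big[|\xi_v|>2+y/a_v\big]\le 2\exp(-y)\quad(y\ge0).\tag{1}$$

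### 2.2 Log-concave Distributions

A non-negative function $\mu$ on $\mathbb Z$ is *log-concave* if its support is an interval and $\mu(t)^2\ge\mu(t-1)\mu(t+1)$ for all $t$. Such functions are unimodal, and pointwise products preserve the property.

**Lemma 2** ([3, Corollary 4.3 and Theorem 1.1])**.** A convolution of log-concave laws is log-concave. A log-concave law $\mu$ satisfies $\max_t\mu(t)\le \mathrm{Var}(\mu)^{-1/2}$.

## 3 Optimization Problem

### 3.1 Hierarchical Query Estimation

Let $T$ be a rooted tree with $n$ nodes and depth $d$. A vector $z\in\mathbb R^T$ is *consistent* if $z_v=\sum_{u\in\mathrm{child}(v)}z_u$ for every internal $v$. Let $\mathcal C$ be the set of consistent integer vectors. The true counts form an unknown non-negative $c\in\mathcal C$. For an accuracy $\delta\in(0,1/2]$, put
$$\sigma=\max\{1,\max_v 1/a_v\},\qquad \Lambda=\log(n\sigma/\delta).$$
Running times include the cost of arithmetic, for input numbers of $\mathrm{poly}(\Lambda)$ bits.

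### 3.2 Error Measure and Benchmark

We measure an estimator of $c_v$ by its mean squared error (MSE). The measure $\mathrm{RMSRE}_\tau$ used in [1] is $\sqrt{\mathrm{MSE}}/\max(\tau,c_v)$. The squared *tree error* averages $\mathrm{RMSRE}_\tau^2$ within each level and then across levels.

**Definition 3 (Equivariance).** An estimator $\mathcal A$ of $c_v$ is *equivariant* if $\mathcal A(x+z)=\mathcal A(x)+z_v$ for all $z\in\mathcal C$ and every outcome of its internal randomness.

Every linear unbiased estimator is equivariant, because the non-negative vectors generate $\mathcal C$.

For an internal node $v$, define the *discrepancy*
$$s_v=\lfloor x_v\rfloor-\sum_{u\in \mathrm{child}(v)}\lfloor x_u\rfloor=\xi_v-\sum_{u\in \mathrm{child}(v)}\xi_u .$$
Let $S=S(x)$ list all fractional parts and discrepancies. Then $S(x)=S(x')$ exactly when $x-x'\in\mathcal C$. In particular, $S(x)=S(e)$. Define
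$$x^*_v=x_v-\mathbb E[e_v\mid S],\qquad R_v=\mathbb E\,\mathrm{Var}(e_v\mid S).$$
This is Pitman's estimator [4] for our model. It is consistent, since $e_v-\sum_{u\in\mathrm{child}(v)}e_u$ is a function of $S$.

If $\mathcal A$ is equivariant, then $\mathcal A(x)-x_v^*$ depends only on $S$ and on the randomness of $\mathcal A$. Also, $x^*_v-c_v$ has mean zero given $S$. Hence, for every $c$,
$$\mathbb E(\mathcal A(x)-c_v)^2=R_v+\mathbb E(\mathcal A(x)-x^*_v)^2.\tag{2}$$
By a classical argument [5, 6], $R_v$ is also the minimax error. The difficulty is to attain it efficiently, since $x^*$ is defined by sums over a lattice whose dimension is the number of leaves.

## 4 Post-processing Algorithms

Hay et al. [7] and Cormode et al. [8] computed the BLUE on regular trees, and Dawson et al. [1] did so on all trees. Cumings-Menon and Zhuravlev [9] and Ghazi et al. [10] extended this to vector-valued nodes, the latter with equality constraints. All of these optimality theorems concern linear unbiased estimators. Lebeda et al. [11] obtain optimal Gaussian factorization mechanisms on complete trees by redesigning the noise, which a user of summary reports cannot do.

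Likelihood-based post-processing was proposed by Williams and McSherry [12] and, for Laplace noise under consistency constraints, by Lee et al. [13]. Neither gives a minimax guarantee. Conditional laws of nested sums can be computed by belief propagation, as in Tarlow et al. [14], but a message stored as an array can need order $\sigma$ entries or more. Sparsifying messages into step functions, as in approximate knapsack counting [15], costs a power of $1/\delta$. We also use belief propagation, organized in the two passes of [1], and we avoid both costs.

**Exact messages.** Fix the fractional parts. A *table* is a summable function $M(t,s)$ of an integer $t$ and an integer vector $s$, possibly empty. Its *slices* are the functions $M(\cdot,s)$. Define $M^-(t,s)=M(-t,s)$ and
$$(M_1\oplus M_2)(t,s_1,s_2)=\sum_y M_1(y,s_1)M_2(t-y,s_2),$$
$$(M_1\odot M_2)(t,s_1,s_2,s_3)=M_1(t,s_1)\,M_2(t-s_3,s_2).$$
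Both operations are bilinear, and the result has norm at most $\|M_1\|\|M_2\|$.

Suppose that $M_1,M_2$ are the laws of independent pairs $(X_1,S_1)$ and $(X_2,S_2)$. Then $M_1\oplus M_2$ is the law of $(X_1+X_2,S_1,S_2)$, and $M_1\odot M_2$ is the law of $(X_1,S_1,S_2,X_1-X_2)$.

Set $M^\Uparrow_v=p_v$ at the leaves and $M^\Downarrow_v=p_v$ at the root. At the other nodes, set
$$M_v^\Uparrow=p_v\odot\bigoplus_{u\in\mathrm{child}(v)}M_u^\Uparrow,\qquad
M_v^\Downarrow=p_v\odot\Big(M^\Downarrow_{\mathrm{parent}(v)}\oplus\bigoplus_{u\text{ sibling of }v}(M_u^\Uparrow)^-\Big).\tag{3}$$
The new coordinate is $s_v$ in the first formula and $-s_{\mathrm{parent}(v)}$ in the second. So for a leaf $v$, the table $M_v^\Downarrow$ is the joint law of $\xi_v$ and all the discrepancies, up to their signs.

**Parameters.** For sufficiently large absolute constants $C_0,C_1$, let
$$K=\lceil C_0\Lambda\rceil,\quad \eta=2^{-K/2},\quad D=2d+2,\quad r=K+6D+1,\quad b=\big\lceil\sqrt{K\log 2D}\big\rceil,\quad P=2^{C_1b}.$$
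Let $J$ be least with $2^{J-1}>n(2+K\sigma)$, and let $\Omega=\{-2^{J-1},\dots,2^{J-1}-1\}$. Then $\log 2D\le K/16$, and each of $K,D,r,J$ is $2^{O(b)}$.

A *dyadic interval* is one obtained from $\Omega$ by repeated halving. Let $\mathcal P$ be the class of functions that vanish outside $\Omega$ and are polynomials of degree less than $r$ on each part of some partition of $\Omega$ into at most $P$ dyadic intervals.

> **Algorithm 1: MinimaxPostProcessing**
>
> **Params:** Tree $T$, noise parameters, accuracy $\delta$.
> **Input:** Noisy counts $x$. **Output:** Estimates $\hat x$.
>
> 1. Compute $S(x)$. Approximate each $p_v$ within $\eta$ by a piecewise polynomial supported in $\Omega$.
> 2. *Bottom-up and top-down passes.* Evaluate (3), keeping only the slice of each table at the observed discrepancies. After each binary operation, apply $\mathsf{Compress}$ (Lemma 6) and round the coefficients.
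> 3. For each leaf $v$, let $g$ be the computed slice of $M_v^\Downarrow$. Let $\tilde m_v$ be $\sum_t tg(t)/\sum_tg(t)$ clipped to $[-2^J,2^J]$, or $0$ if the denominator vanishes.
> 4. Let $y(x)$ be the consistent vector with leaf entries $\lfloor x_v\rfloor-\tilde m_v$.
> 5. Repeat steps 1–4 on $-x$, and return $\hat x=(y(x)-y(-x))/2$.

**Theorem 4 (Minimax Optimality of Post-Processing).** For every tree and all noise parameters, Algorithm 1 runs in deterministic time
$$n\cdot 2^{O\left(\sqrt{\log(d+2)\,\log(n\sigma/\delta)}\right)}.$$
Its output is exactly consistent and exactly unbiased, and
$$\mathbb E(\hat x_v-c_v)^2\le R_v+\delta\qquad\text{for all }v\in T\text{ and all }c.$$
Moreover, for every $v$:

1. Every estimator of $c_v$, including nonlinear, biased and randomized ones, has $\sup_c\mathrm{MSE}\ge R_v$.
2. Every equivariant estimator, and in particular the BLUE, has $\mathrm{MSE}\ge R_v$ at every $c$.

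For the noise used by the API, this extends the optimality theorem of [1] from linear unbiased estimators to all estimators. At every $c$, it also shows that $\hat x$ minimizes each $\mathrm{RMSRE}_\tau^2$ and the squared tree error among equivariant estimators, up to $\delta/\tau^2$.

Items 1 and 2 are instances of classical theory. What is new is the algorithm and its running time, which rest on two lemmas.

Consider a rooted forest with at most $n$ nodes and at most $D$ nodes on any root-to-leaf path. Give each node a shifted Laplace law with parameter at least $1/\sigma$. We call $\bigoplus_{u\text{ root}}M_u^\Uparrow$ a *forest table*.

**Lemma 5 (Succinct Messages).** For every forest table $M$, there are functions $m_s\in\mathcal P$ with $\sum_s\|M(\cdot,s)-m_s\|\le\eta$.

**Lemma 6 (Stable Compression).** There is a deterministic procedure $\mathsf{Compress}$ that takes a piecewise polynomial $g$ with rational coefficients and a number $\gamma\in(0,1]$. It returns a function $g'$, supported in $\Omega$ and with $\mathrm{poly}(P,r,1/\gamma)$ polynomial pieces of degree less than $r$, such that
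$$\|g'-m\|\le(1+\gamma)\|g-m\|\qquad\text{for every }m\in\mathcal P.$$
Its running time is polynomial in $P,r,J,1/\gamma$ and the description length of $g$.

An exact message can have exponentially many breakpoints. The idea behind Lemma 5 is that a breakpoint requires a set of nodes, meeting every root-to-leaf path, whose noises all sit at the kinks of their Laplace laws. There are at most $(2D)^j$ relevant sets of size $j$. At a resolution $2^{\Theta(b)}$ times finer than the noise, each has weight $2^{-\Omega(bj)}$. Only sets of size $O(K/b)$ matter, and balancing $(2D)^{K/b}$ against $2^b$ gives the square root. Nodes with little noise need a separate argument.

In Lemma 6, a constant factor in place of $1+\gamma$ would compound along the tree. We avoid this by correcting a polynomial fit with a step function that restores local masses. That device was used for density estimation by Hao et al. [16], and the adaptive dyadic splitting we use is standard [17]. Full proofs are in Appendix A.

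## 5 Optimality of the Running Time

Randomized ETH asserts that, for some $\kappa_0>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{\kappa_0N})$.

**Theorem 7 (Lower Bound).** Assume randomized ETH. No algorithm running in time $\mathrm{poly}(n)\cdot2^{o(\sqrt\Lambda)}$ guarantees $\mathrm{MSE}\le R_v+\delta$ for all $v$ and $c$. This holds even for trees of depth 2 with all $w_v=1$, and even if the output may be randomized, biased and inconsistent.

The hard instances have $\Lambda=\Theta(\log(1/\delta))$. We encode Subset Sum in the breakpoints of a message by inclusion–exclusion, in the spirit of Dyer and Frieze's proof that computing volumes is hard [18]. For $k$ items, the encoding discrepancies occur with probability $2^{-O(k^2)}$. An estimator with very small excess error must therefore handle them correctly. The proof is in Appendix B.

## 6 Comparison with Linear Estimators

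**Proposition 8.** Let $T$ be a complete binary tree with $e_v\sim\mathrm{DLap}(4)$ at every node. The BLUE has variance at least $\mathrm{Var}(e_v)/4$ at every node. In contrast, a node $v$ at height $j$ has $R_v=O(0.6^{\,j})$.

At the root, the variance of the BLUE is thus $n^{\Omega(1)}R_v$. If all counts are at most $\tau$, the squared tree error of the BLUE is $\Omega(1/\tau^2)$, whereas Algorithm 1 with $\delta=1/n$ achieves $O(1/(d\tau^2))$. This example spends a constant privacy budget on each level. The gain depends on the instance, and on a single node with $w_v=1$ there is none. The proof is in Appendix C.

## 7 Conclusion and Future Directions

We showed that minimax post-processing of hierarchical counts takes almost-linear time on trees of depth $n^{o(1)}$, and we determined the cost of accuracy at bounded depth under randomized ETH.

The algorithm of [1] keeps some advantages: it runs in linear time at every depth, needs only variances, and outputs its own variance. Our error distribution does not depend on $c$, so its variance can be estimated by simulation. We have not optimized constants or run experiments. It remains open whether the factor $\log(d+2)$ in the exponent is necessary. It would also be useful to allocate the privacy budget according to $R_v$, and to handle the vector-valued nodes of [9, 10].

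## A Proof of Minimax Optimality

We prove Lemmas 5 and 6, then a symmetrization lemma, and finally Theorem 4.

### A.1 Proof of Lemma 5

Let $\Delta$ be the forward difference in $t$. We first treat a single scale.

**Claim.** For each $\ell\in\{1,2,4,\dots,2^J\}$, we can write $M=M^{\rm lo}+M^{\rm hi}+M^{\rm err}$ so that
$$\frac{\ell^r}{r!}\|\Delta^rM^{\rm lo}\|\le2^{-K},\qquad \|M^{\rm err}\|\le 6n2^{-K},$$
and the support of each slice of $M^{\rm hi}$ meets at most $2^{O(b)}$ dyadic intervals of length $\ell$.

*Proof of the claim.* Put
$$h=2\ell,\qquad\theta=\frac{2^{-b}}{2D},\qquad W=\frac{8rh}{\theta},\qquad L=\frac{8\sqrt D\,W}{\theta},\qquad\lambda=22K^2L .$$
Then $2^{-K}\le\theta/4$ and $\lambda/\ell=2^{O(b)}$.

For a table $A$, define $\|A\|_*=\sum_{j=0}^r h^j\|\Delta^jA\|/j!$. Differences commute with convolution and obey the Leibniz rule
$$\Delta^j(fg)(t)=\sum_i\binom ji\Delta^if(t)\,\Delta^{j-i}g(t+i).$$
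Summing over all coordinates, including the new coordinate of $\odot$, gives
$$\|A_1\oplus A_2\|_*\le\|A_1\|_*\|A_2\|,\qquad\|A_1\odot A_2\|_*\le\|A_1\|_*\|A_2\|_*.\tag{4}$$
Let $\kappa$ be the $r$-fold convolution of the uniform law on $\{0,\dots,h-1\}$. It is supported in $[0,rh)$ and satisfies $\|\Delta^j\kappa\|\le(2/h)^j$ for $j\le r$. Hence $\|\kappa\|_*\le8$.

**Step 1: Pruning.** Call a node $u$ *precise* if $a_u>1/L$, and *coarse* otherwise. For each precise $u$ with no precise proper ancestor, condition $p_u$ on $|t|\le2+KL$. By (1) and multilinearity, this changes $M$ by at most $4n2^{-K}$.

Now fix the discrepancies within the subtrees of these nodes. Each such $u$ then acts as a leaf whose law is the normalized slice of $M_u^\Uparrow$. This law is supported on $|t|\le3KL$. It is log-concave, by Lemma 2 and induction on the subtree.

It suffices to decompose the resulting table for each value of the fixed discrepancies. We can then multiply by the probability of that value and assemble the pieces, which preserves all the bounds. So we may assume that every internal node is coarse, and that each leaf is either coarse or precise with a law as just described.

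**Step 2: Splitting a coarse law.** We write a shifted Laplace law $p$ with parameter $a\le1/L$ as a sum $p^{\rm lo}+p^{\rm hi}$ of non-negative functions such that
$$\|p^{\rm lo}\|_*\le21,\qquad\|p^{\rm hi}\|\le\theta,\qquad \operatorname{supp}p^{\rm hi}\subseteq[-rh,rh].\tag{5}$$
Let $\chi=\mathbf 1_{[1,\infty)}*\kappa$ and $p^{\rm lo}(t)=(\chi(t)+\chi(-t))p(t)$. The support condition is immediate. By (1), $\|p^{\rm hi}\|\le3rh/L\le\theta$.

On $t\ge1$, the law $p$ agrees with a geometric sequence $g(t)\propto\exp(-at)$, and $|\Delta^ig|\le a^ig$. Also $|\Delta^i\chi|\le(2/h)^i$ for $i\le r$, and $\Delta^i\chi(t)=0$ unless $t+i\ge1$. Since $\chi p=\chi g$, the Leibniz rule gives
$$\|\Delta^j(\chi p)\|\le(a+2/h)^j\sum_{t\ge1}p(t)\qquad(j\le r).$$
The negative side is handled by reflection. Thus $\|p^{\rm lo}\|_*\le\exp(ah+2)\le21$.

**Step 3: Bundling precise leaves.** Let $V(u)$ be the sum of the variances of the leaves in the subtree of $u$, where a coarse leaf counts as $\infty$. Call $u$ *light* if $V(u)\le W^2$, and *heavy* otherwise.

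A *family* is either the set of roots or the set of children of a heavy internal node. We divide each family as follows.

- Pack its light members greedily into *bundles* whose total $V$ lies in $(W^2,2W^2]$.
- The leftover light members form a *remainder*, whose total $V$ is at most $W^2$. The table of an empty remainder is the point mass at $0$.
- Each heavy precise leaf is a bundle by itself.

The *blocks* of a family are its bundles and its heavy coarse members. The children of a heavy node have total $V$ greater than $W^2$, so they contain at least one block.

Let $G$ be a bundle or remainder, viewed as a forest with table $M_G$. All its leaves are precise. Let $X$ be the sum of its leaf variables, and let $\pi$ be the law of $X$. For an internal node $u$ of $G$, let $X_u$ be the sum of the leaf variables below $u$, and put $y_u=\xi_u-X_u$.

The number $y_u$ is the sum of the discrepancies in the subtree of $u$. So the vector $y$ and the discrepancies of $G$ determine each other. The first coordinate of $M_G$ is $X+y_0$, where $y_0$ is the sum of $y_u$ over the internal roots of $G$.

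Let $I_G$ be the set of integers within $10K^2L$ of $\mathbb EX$. Then $\Pr[X\notin I_G]\le2^{-K}$. For a single leaf this is immediate. Otherwise it follows from Bernstein's inequality, since the centered summands are bounded by $6KL$ and $\mathrm{Var}X\le 2W^2\le L^2$.

Replace each $M_G$ by its restriction $M'_G$ to $t-y_0\in I_G$. This changes $M$ by at most $n2^{-K}$. All tables of nodes and families still have norm at most 1, and each slice of $M'_G$ is supported in an interval of length at most $\lambda$.

Now let $G$ be a bundle. We show that $y$ is nearly independent of $X$. Let $m_u$ be an integer nearest to $\mathbb EX_u$. Since $X_u$ is integer-valued, $\mathbb E(X_u-m_u)^2\le2\mathrm{Var}X_u$.

Given the leaf variables, $y$ has law $\prod_up_u(y_u+X_u)$. Compare this with the fixed law $\nu(y)=\prod_up_u(y_u+m_u)$. The natural log-ratio of the $u$th factors is at most $|X_u-m_u|/L$ in absolute value. By Hoeffding's lemma, their Kullback–Leibler divergence is at most $(X_u-m_u)^2/(2L^2)$. Pinsker's and Jensen's inequalities give
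$$\|\mathrm{law}(X,y)-\pi\otimes\nu\|\le\frac1L\Big(2\sum_{u\text{ internal}}\mathrm{Var}X_u\Big)^{1/2}\le\frac{2\sqrt D\,W}{L}=\frac\theta4 .$$
Here each leaf contributes to at most $D$ terms, and the sum is empty if $G$ is a single leaf.

The law $\pi$ is log-concave with variance greater than $W^2$. By unimodality and Lemma 2,
$$\|\pi-\pi*\kappa\|\le rh\|\Delta\pi\|=2rh\max_t\pi(t)\le\theta/4 .$$
Define $M_G^{\rm lo}=((\pi\mathbf 1_{I_G})*\kappa)(t-y_0)\,\nu(y)$ and $M^{\rm hi}_G=M'_G-M_G^{\rm lo}$. Then
$$\|M_G^{\rm lo}\|_*\le8,\qquad\|M_G^{\rm hi}\|\le\theta/2+2\cdot2^{-K}\le\theta,\tag{6}$$
and each slice of $M_G^{\rm hi}$ is supported in an interval of length at most $\lambda$.

**Step 4: Induction over blocks.** Give bundles and coarse leaves *rank* 1. Give a heavy internal node rank one more than the largest rank of a block among its children. All ranks are at most $D$.

We show that the table of a block of rank $i$ is the sum of a *smooth part* and finitely many *atoms*, each with an integer *order* $j\ge1$, such that:

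- (a) the smooth part has $\|\cdot\|_*\le42^i$;
- (b) an atom of order $j$ has norm at most $\theta^j$, and each of its slices is supported in an interval of length at most $ij\lambda$;
- (c) $\sum_{\text{atoms}}(2D)^{-\text{order}}\le i/(2D)$.

By (b) and (c), the atoms have total norm at most $1/2$. For rank 1, (5) and (6) give the decomposition with one atom of order 1.

Let $v$ have rank $i>1$. Let the blocks among its children have tables $A_q=A_q^{\rm lo}+A_q^{\rm hi}$ for $q=1,\dots,m$, where $m\ge1$ and $A_q^{\rm hi}$ is the sum of the atoms. Let $A_0$ be the table of the remainder. The table of the family is $F=A_0\oplus\dots\oplus A_m$. It telescopes as $F^{\rm lo}+F^{\rm hi}$, where
$$F^{\rm lo}=\sum_{q=1}^mA_0\oplus A_1^{\rm hi}\oplus\dots\oplus A_{q-1}^{\rm hi}\oplus A_q^{\rm lo}\oplus A_{q+1}\oplus\dots\oplus A_m,$$
$$F^{\rm hi}=A_0\oplus A_1^{\rm hi}\oplus\dots\oplus A_m^{\rm hi}.$$
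By (4), $\|F^{\rm lo}\|_*\le\sum_q2^{-(q-1)}42^{i-1}\le2\cdot42^{i-1}$.

Expand $F^{\rm hi}$ by choosing one atom from each block, and let the orders add. A term of order $j$ has norm at most $\theta^j$. Its slices are supported in intervals of length at most $(i-1)j\lambda+\lambda\le ij\lambda$. The sum in (c) over these terms is at most $((i-1)/2D)^m\le(i-1)/(2D)$.

The table of $v$ is
$$p_v\odot F=p_v^{\rm lo}\odot F^{\rm lo}+p_v^{\rm lo}\odot F^{\rm hi}+p_v^{\rm hi}\odot F .$$
The first term is the smooth part, and (a) follows from (4) and (5). The second term gives one atom for each term of $F^{\rm hi}$, with the same order, since $\|p_v^{\rm lo}\|\le1$. The third term is one new atom of order 1. This proves (b) and (c).

Finally, apply the same telescoping to the family of roots. We obtain a smooth part $M^{\rm lo}$ with $\|M^{\rm lo}\|_*\le2\cdot42^D$, and atoms with $\sum(2D)^{-\text{order}}\le1$. An atom of order $j$ has norm at most $\theta^j$, and its slices are supported in intervals of length at most $(Dj+1)\lambda$. If the family has no block, then $M^{\rm lo}=0$ and the remainder is a single atom of order 0.

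Let $k=\lceil K/b\rceil$. At most $(2D)^k=2^{O(b)}$ atoms have order at most $k$. Let $M^{\rm hi}$ be their sum. Since $(Dk+1)\lambda/\ell=2^{O(b)}$, it has the required supports.

The other atoms have total norm at most $2^{-bk}\sum(2D)^{-\text{order}}\le2^{-K}$. Together with the changes made in Steps 1 and 3, they form $M^{\rm err}$. Lastly,
$$\frac{\ell^r}{r!}\|\Delta^rM^{\rm lo}\|\le2^{-r}\|M^{\rm lo}\|_*\le2^{-K}.$$
This proves the claim.

**Combining the scales.** On an interval $I$ of length $\ell$ starting at $t_0$, a function $g$ differs from its Newton polynomial of degree less than $r$ at $t_0$ by
$$\sum_{y=t_0}^{t-r}\binom{t-y-1}{r-1}\Delta^rg(y).$$
Summed in absolute value over $t\in I$, this is at most $(\ell^r/r!)\sum_{y\in I}|\Delta^rg(y)|$.

For each $s$, *mark* a dyadic interval of length $\ell$ if it meets the support of $M^{\rm hi}(\cdot,s)$ in the decomposition for that $\ell$. Starting from $\Omega$, halve every marked part of length at least 2 until none is left. The resulting partition has at most $1+J2^{O(b)}\le P$ parts.

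On singleton parts, let $m_s$ equal $M(\cdot,s)$. Every other part is unmarked, and there we let $m_s$ be the Newton polynomial of $M^{\rm lo}(\cdot,s)$ for the length of that part. By the claim, the error summed over all $s$ and all parts of one length is at most $7n2^{-K}$. By (1), the mass of $M$ outside $\Omega$ is at most $2n2^{-K}$. The total error is $O(nJ2^{-K})\le\eta$. ∎

### A.2 Proof of Lemma 6

Write $\|\cdot\|_I$ for the $\ell_1$ norm on an interval $I$. A polynomial $\pi$ of degree less than $r$ satisfies
$$\max_I|\pi|^2\le\frac{64r^2}{|I|}\sum_I\pi^2,\qquad\text{and hence}\qquad\max_I|\pi|\le\frac{64r^2}{|I|}\|\pi\|_I.\tag{7}$$
This is trivial if $|I|\le64r^2$. Otherwise, let $A$ be the maximum of $|\pi|$ on the real convex hull of $I$. Markov's inequality for polynomials gives $|\pi'|\le2r^2A/(|I|-1)$ there. So $|\pi|\ge A/2$ at $|I|/(16r^2)$ or more points of $I$, which proves (7).

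Let $\Pi_I$ be the least-squares projection onto these polynomials on $I$. From $\sum_I(\Pi_Ig)^2\le\|g\|_I\max_I|\Pi_Ig|$, (7) and Cauchy–Schwarz, we get $\|\Pi_Ig\|_I\le8r\|g\|_I$.

**The procedure.** Let $B=\lceil10240r^4P/\gamma\rceil$ and $N=\lceil72rP^2B/\gamma\rceil$. First restrict $g$ to $\Omega$, which does not increase its distance to any $m\in\mathcal P$.

1. Start from the partition $\{\Omega\}$. Repeat $P-1$ times: halve a part $I$ with the largest error $\|g-\Pi_Ig\|_I$, stopping early if that error is zero. Among the partitions seen, keep the one whose largest error is smallest. Let $g_1=\Pi_Ig$ on each of its parts $I$, and let $\rho=g-g_1$.
2. Scan $\Omega$ from the left. Alternately take a maximal, possibly empty, interval $I$ with $\|\rho\|_I\le\|\rho\|/N$, and a single point. This gives at most $2N+1$ *cells*.
3. Let $\bar\rho$ equal the average of $\rho$ on each cell. Return $g'=g_1+\bar\rho$.

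Projections are computed by rational linear algebra and the formulas for sums of powers. Norms are computed by locating sign changes and summing between them. Cell endpoints are found by binary search. All of this takes polynomial time.

**Analysis.** Fix $m\in\mathcal P$ and let $E=\|g-m\|$. An interval contained in a part of the partition of $m$ has error at most $(1+8r)E\le9rE$. At most $P-1$ dyadic intervals are not contained in such a part. Unless step 1 stops early, it sees $P$ partitions, and their selected worst parts are distinct. So in either case all errors of the chosen partition are at most $9rE$.

With $\varphi=m-g_1$, it follows that
$$\|\rho\|\le9rPE,\qquad\|\varphi\|\le10rPE,\qquad\|\rho-\varphi\|=E .$$

The function $\varphi$ has at most $2P$ polynomial pieces. We approximate it by a step function $\varphi'$ with at most $2PB$ steps. On a piece $I$ with $|I|\le B$, take $\varphi'=\varphi$. Otherwise, cut $I$ into $B$ intervals of length at most $2|I|/B$, and use the leftmost value of $\varphi$ on each. Since $\varphi$ has at most $r$ monotone runs on $I$, its variation there is at most $2r\max_I|\varphi|$. By (7),
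$$\|\varphi-\varphi'\|\le256r^3\|\varphi\|/B .$$

On a cell $I$ where $\varphi'$ is constant, $\|\bar\rho-\varphi'\|_I\le\|\rho-\varphi'\|_I$. There are at most $2PB$ other cells. None is a single point, so on each of them the same inequality holds with an extra term $2\|\rho\|/N$. Therefore
$$\|g'-m\|=\|\bar\rho-\varphi\|\le E+\frac{512r^3}{B}\|\varphi\|+\frac{4PB}{N}\|\rho\|\le(1+\gamma)E.\qquad∎$$

### A.3 Symmetrization

We need a quantitative form of the classical averaging argument [5, 6].

**Lemma 9.** Suppose that an estimator $\mathcal A$ of $c_v$ has MSE at most $R$ for every non-negative $c\in\mathcal C$. Then there is an equivariant estimator with MSE at most $R+\delta$. It calls $\mathcal A$ once, on an input $x+z$ with $z\in\mathcal C$ whose leaf entries have magnitude $\mathrm{poly}(n,\sigma,1+R,1/\delta)$.

*Proof.* By (1), there is an integer $B=O(\sigma\Lambda)$ with $4\sum_u\mathbb E[e_u^2\mathbf 1_{|e_u|>B}]\le\delta/2$. Let $N$ be the least power of two that is at least $8nB(1+R)/\delta$.

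For each leaf $u$, draw $t_u$ independently and uniformly from $\{B,\dots,B+N-1\}$. Let $z\in\mathcal C$ have leaf entries $t_u-\lfloor x_u\rfloor$. Output $\mathcal A(x+z)-z_v$, clipped to $[x_v-B,x_v+B]$. This estimator is equivariant, because $x+z$ is unchanged when $x$ is shifted by an element of $\mathcal C$.

We have $x+z=c'+e$, where $c'=c+z$ has leaf entries $t_u-\lfloor e_u\rfloor$. Fix $e$ with $\max_u|e_u|\le B$. Clipping then does not increase the error, and the leaf entries of $c'$ are uniform on a box of side $N$ inside $\{0,\dots,N+2B-1\}^{\rm leaves}$. Enlarge the sum over $c'$ to this fixed larger box, and then average over $e$. These noise vectors contribute at most $(1+2B/N)^nR\le R+\delta/2$ to the MSE.

For every other $e$, the error is at most $B+|e_v|\le2\max_u|e_u|$. These vectors contribute at most $\delta/2$. ∎

### A.4 Proof of Theorem 4

Item 2 follows from (2). Item 1 follows from item 2 by applying Lemma 9 with accuracy tending to zero. It remains to analyze the algorithm. We condition on the fractional parts, and all bounds are uniform in them.

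**Order of evaluation.** Place a balanced binary tree over the children of each node $q$. In the bottom-up pass, compute the $\oplus$-sum of each group of children in this binary tree. In the top-down pass, compute for each group the $\oplus$-sum of $M_q^\Downarrow$ and the reflected tables of the children outside the group. This takes one operation, using the top-down result of the parent group and the bottom-up result of the sibling group.

There are $O(n)$ operations in total. The expression for any one table uses each $p_u$ at most once. Its height is less than some $H\le n$ with $H=O(D\log2n)$. We run $\mathsf{Compress}$ with $\gamma=1/H$.

Reflection distributes over $\oplus$. It also distributes over $\odot$, up to the sign of the new coordinate, and it preserves shifted Laplace laws. The left operand of every $\odot$ in (3) is a single law $p_u$. So, up to signs of the $s$-coordinates, every table in the computation is the table of a rooted forest. A path in that forest climbs in $T$ and then descends, so it has at most $D$ nodes. Lemma 5 therefore applies to every table.

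**Running time.** To approximate $p_v$, discard the points with $|t|>2+K/a_v$. If $a_v\ge1$, list the remaining $O(K)$ values to sufficient precision. Otherwise, cut each side of the kink into $O(K)$ intervals of length at most $\lceil1/a_v\rceil$, and use Taylor polynomials of degree $O(K)$.

Products and convolutions of piecewise polynomials can be computed exactly in polynomial time. For a convolution, each pair of pieces contributes $O(1)$ pieces, by the formulas for sums of powers.

We store each nonzero compressed slice as a power of two times a function of norm in $[1,2)$, and we round the coefficients of that function. By Newton interpolation, its pieces can be written with coefficients of magnitude $2^{O(rJ)}$. So $\mathrm{poly}(r,J,K)$ bits per coefficient keep the relative $\ell_1$ rounding error below $\eta$.

In one operation the stored exponents add, up to a correction of magnitude $2^{O(b)}$, so they have $O(\log n+b)$ bits. Each operation thus costs $\mathrm{poly}(P,r,J,K,H)=2^{O(b)}$. This gives the stated running time.

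**Error of the messages.** The computed slice of a table $M$ depends only on that table's own coordinates $s$. Letting $s$ vary defines a table $\tilde M$. We show by induction that, if the expression for $M$ has $k$ inputs and height $i$, then
$$\|\tilde M-M\|\le5\eta(2k-1)(1+\gamma)^{2i}\le75n\eta.\tag{8}$$
For $C_0$ large, the right side is at most $\gamma$. The inputs satisfy (8).

Suppose that the two operands have errors $\epsilon_1,\epsilon_2\le\gamma$. Exact tables have norm 1. By bilinearity, the error before compression is at most
$$\epsilon_1+\epsilon_2+\epsilon_1\epsilon_2\le(1+\gamma)(\epsilon_1+\epsilon_2).$$
Apply Lemma 6 to each slice, with $m=m_s$ from Lemma 5, and sum over $s$. The stored scale factor does not matter, because $\mathcal P$ is closed under scaling. The error after compression is at most $(1+\gamma)^2(\epsilon_1+\epsilon_2)+3\eta\le1$. The compressed table then has norm at most 2, so rounding adds at most $2\eta$. This proves (8).

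**Error of the estimates.** Fix a leaf $v$, and let $M=M_v^\Downarrow$ and $U=2^J$. Write
$$Z(s)=\sum_tM(t,s),\qquad\epsilon(s)=\|\tilde M(\cdot,s)-M(\cdot,s)\|.$$
Let $\psi$ denote clipping to $[-U,U]$, and let $m_0(s)=\mathbb E[\psi(\xi_v)\mid s]$. We have $\sum_t(\psi(t)-m_0)M(t,s)=0$, and $\tilde M$ is supported in $\Omega$. Hence
$$\Big|\sum_t(t-m_0)\tilde M(t,s)\Big|\le2U\epsilon(s).$$
If $\epsilon(s)\le Z(s)/2$, this gives $|\tilde m_v-m_0|\le4U\epsilon(s)/Z(s)$. Otherwise the same bound holds because $|\tilde m_v-m_0|\le2U$ always. Multiplying these two bounds and averaging over $s$ gives
$$\mathbb E(\tilde m_v-m_0)^2\le8U^2\sum_s\epsilon(s)\le600U^2n\eta .$$
By Jensen's inequality and (1), $\mathbb E(m_0-\mathbb E[\xi_v\mid s])^2=O(U^22^{-K})$.

Since $x_v^*=\lfloor x_v\rfloor-\mathbb E[\xi_v\mid S]$, we obtain $\mathbb E(y_v-x_v^*)^2=O(U^2n\eta)$ at every leaf. Both $y$ and $x^*$ are consistent. So at every node
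$$\mathbb E(y_v-x_v^*)^2=O(U^2n^3\eta)\le\delta,$$
because $U=O(nK\sigma)$ and $C_0$ is large. The bound persists after averaging over the fractional parts.

**Unbiasedness.** The estimator $y$ is equivariant, since $\tilde m_v$ depends only on $S(x)$. The noise is symmetric, so $x^*(-x)=-x^*(x)$, and $S(-x)$ has the same law as $S(x)$. By convexity, $\mathbb E(\hat x_v-x^*_v)^2\le\delta$.

The estimator $\hat x$ is consistent and equivariant, so (2) bounds its MSE by $R_v+\delta$. Finally, $\hat x(c+e)-c=\hat x(e)$ is an odd function of $e$, and therefore has mean zero. ∎

## B Proof of the Lower Bound

By the sparsification lemma [19] and the textbook reduction from 3SAT, randomized ETH rules out a bounded-error $2^{o(k)}$-time algorithm for Subset Sum with $k$ positive integers of $O(k)$ bits. Let $\alpha_1,\dots,\alpha_k$ be such an instance, with target $\beta\ge1$. For each $j\in[k]$, we decide whether it has a solution of size $j$.

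Put
$$A=1+\beta+\sum_i\alpha_i,\qquad b_i=(k+1)(A+\alpha_i),\qquad y^*=(k+1)(jA+\beta).$$
For $Y\subseteq[k]$, write $b(Y)=\sum_{i\in Y}b_i$. Then $b(Y)=y^*$ exactly when $Y$ is a solution of size $j$. Let $B=\max\{y^*,\sum_ib_i\}=2^{O(k)}$ and $q=\exp(-2/B)$. Then $q\ge1/2$ and $1-q\ge1/B$.

**The instance.** The root has children $u_0,\dots,u_k$, and each $u_i$ has a single child $u_i'$, which is a leaf. All weights are 1.

- For $i\ge1$, the nodes $u_i,u_i'$ have noise parameter $1/B$.
- The root, $u_0$ and $u_0'$ have noise parameter $Ck^2$, for a large integer constant $C$. Write $\zeta=\exp(-Ck^2)$.

Set $b_0=1$. Let $x^{(y)}$ be the input that equals $y$ at the root, $0$ at each $u_i$, and $b_i$ at each $u_i'$.

**What the optimal estimator reveals.** The vector $x^*$ is the mean of $z\in\mathcal C$ under the weights $\prod_v\exp(-a_v|x_v-z_v|)$. For $i\ge1$, the pair $u_i,u_i'$ gives a count $t$ weight proportional to $g_i(t)=q^{\operatorname{dist}(t,[0,b_i])}$. Let $G=g_1*\dots*g_k$. Consecutive values of $G$ have ratio in $[1/2,2]$. Since $\|g_i\|\le3B$, we also have $G\le(3B)^k$.

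The total weight of having count $t$ at $u_0$ and count $y+i$ at the root is proportional to
$$\zeta^{\,2\operatorname{dist}(t,\{0,1\})+|i|}\,G(y+i-t).$$
Summing the geometric tails gives
$$x^*_{u_0}(x^{(y)})=\frac{G(y-1)}{G(y-1)+G(y)}+O(\zeta).\tag{9}$$

Let $Q(z)=(1-z)(z-q)(1-qz)$, now for a complex variable $z$. On $q<|z|<1/q$, summing three geometric series gives
$$Q(z)\sum_tg_i(t)z^t=(1-q)\,z\,\big[(1-qz)-z^{b_i}(z-q)\big].$$
Multiplying over $i$, we get
$$Q(z)^k\sum_tG(t)z^t=(1-q)^kz^k\sum_{Y\subseteq[k]}z^{b(Y)}(q-z)^{|Y|}(1-qz)^{k-|Y|}.$$
Both $b(Y)$ and $y^*$ are multiples of $k+1$, and the last two factors have total degree $k$. So the coefficient $\Gamma$ of $z^{k+y^*}$ equals $(1-q)^kq^j$ times the number of solutions of size $j$. Hence $\Gamma/G(y^*)$ is either $0$ or at least $(6B^2)^{-k}=2^{-O(k^2)}$.

From the left side, $\Gamma$ is a known linear combination of $G(y^*-2k),\dots,G(y^*+k)$, whose coefficients have total absolute value at most $8^k$.

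Suppose that we know the left side of (9) to within $\zeta$ for each $y$ with $y^*-2k<y\le y^*+k$. The main term of (9) lies in $[1/3,2/3]$, so we know each ratio $G(y-1)/G(y)$ up to a factor $1+O(\zeta)$. We can then compute $\Gamma/G(y^*)$ to within $O(k32^k\zeta)$ in polynomial time. For $C$ large, this decides whether $\Gamma=0$.

**From small MSE to these inputs.** Fix $y$ in that range, so that $0\le y\le2B$. Subtract from $x^{(y)}$ the consistent vector that equals $y$ at the root, $u_1$ and $u_1'$, and $0$ elsewhere. The difference is $0$ at the root and at $u_0$, is $1$ at $u_0'$, and has magnitude at most $2B$ elsewhere. Considering the event that $e$ equals this difference, we find
$$\Pr[S(e)=S(x^{(y)})]\ge\omega:=\tfrac18\,\zeta\,(30B)^{-2k}.$$

Choose $\delta=2^{-\Theta(k^2)}$ with $\delta\le\omega\zeta^2/8$. Suppose that an algorithm has MSE at most $R_{u_0}+\delta$ at $u_0$ for all $c$. Lemma 9 and (2) give an equivariant $\mathcal A'$ with $\mathbb E(\mathcal A'(x)-x^*_{u_0})^2\le2\delta$.

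The law of this difference on a given input depends only on $S(x)$. So on the input $x^{(y)}$, its second moment is at most $2\delta/\omega\le\zeta^2/4$. One run of $\mathcal A'$ is therefore accurate to within $\zeta$ with probability at least $3/4$. Taking medians of $O(\log k)$ runs makes all the $O(k^2)$ required values accurate with probability at least $2/3$.

Here $n=2k+3$, $\sigma=B$ and $\Lambda=\Theta(k^2)$, and all numbers passed to the algorithm have $O(k^2)$ bits. A running time of $\mathrm{poly}(n)2^{o(\sqrt\Lambda)}$ would thus solve Subset Sum in time $2^{o(k)}$. This proves Theorem 7. ∎

## C Proof of Proposition 8

**Linear estimators.** Let $z$ equal $2^{-i}$ at distance $i\ge0$ below $v$. If $v$ has a sibling, let $z$ equal $-2^{-i}$ at distance $i\ge0$ below the sibling. Let $z$ be zero elsewhere. Then $z$ is consistent, $z_v=1$ and $\sum_uz_u^2\le4$.

An unbiased estimator $\sum_u\alpha_ux_u$ of $c_v$ satisfies $\sum_u\alpha_uz_u=1$. By Cauchy–Schwarz, $\sum_u\alpha_u^2\ge1/4$, which gives the first assertion.

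**A nonlinear estimator.** By (2), it suffices to exhibit one equivariant estimator with small error. On the subtree of $v$, let $c'$ be a consistent integer vector minimizing $\sum_u|x_u-c'_u|$. Break ties by the lexicographic order of $x-c'$. Output $c'_v$ clipped to $[x_v-j-1,\,x_v+j+1]$.

If $c'_v>c_v$, there is a path from $v$ to a leaf along which $c'_u>c_u$. Lowering $c'$ by one on this path preserves consistency. It decreases $|x_u-c_u'|$ by one wherever $e_u\le0$, and increases it by at most one elsewhere. By optimality, at least half of the $j+1$ nodes on the path have $e_u\ge1$. The case $c'_v<c_v$ is symmetric.

Since $\Pr[e_u\ge1]\le\exp(-4)$, a union bound over signs, paths and subsets gives
$$\Pr[c'_v\ne c_v]\le2\cdot2^j\cdot2^{j+1}\exp(-2(j+1))\le0.55^{\,j+1}.$$
The squared error after clipping is at most
$$4(j+1)^2\,\mathbf 1[c_v'\ne c_v]+4e_v^2\,\mathbf 1[|e_v|>j+1],$$
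and its expectation is $O(0.6^{\,j})$. ∎
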